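# Optimally Solving Dec-POMDPs as One-Shot Team Problems: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized partially observable Markov decision processes (Dec-POMDPs) model teams whose members act on private information. Dibangoye, Amato, Buffet, and Charpillet (2016) showed that a finite-horizon Dec-POMDP is equivalent to a deterministic MDP with a piecewise-linear and convex value function. They also showed that this MDP can be compressed without loss, and that feature-based heuristic search value iteration (FB-HSVI) solves it optimally in finite time. We give a short, self-contained proof of this entire result. We write the optimal value as that of a one-shot problem in which every agent picks a policy tree, and whose payoffs do not depend on histories. One identity, which splits a tree at its root, gives the optimality equations, sufficiency and convexity together. A second, which relabels histories, justifies the compression and both bounds of the algorithm. Termination then takes one chain of inequalities. The proof also avoids an auxiliary statement of the original that is false as stated.

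## 1. Introduction

Robots in a team, sensors in a network and users of a shared channel must cooperate although none of them sees what the others see. The Dec-POMDP is the standard model of such problems (Bernstein, Givan, Immerman, & Zilberstein, 2002). Its agents act separately, but their policies may be computed by a single planner.

Dibangoye, Amato, Buffet, and Charpillet (2016), hereafter DABC, built an exact solution method on this observation. Their planner tracks the *occupancy state*, the joint distribution of the hidden state and the agents' histories. Their main result has three parts.

- **(A) Reduction.** Occupancy states are sufficient statistics. They form a deterministic MDP that is equivalent to the Dec-POMDP and has piecewise-linear and convex optimal value functions (their Theorems 1–3).
- **(B) Compression.** Merging probabilistically equivalent histories preserves optimal values and the ability to act optimally (their Theorems 4–5).
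- **(C) Solution.** FB-HSVI maintains valid bounds on the compressed model, and it stops after finitely many trials with an optimal policy (their Theorems 7–10).

This article proves all three parts, for any number of agents and without further assumptions. The idea is to let every agent commit, at step $t$, to all of its remaining behavior. The expected reward then depends only on the state and on these commitments. A history is just the name under which a commitment is filed, and the operations that DABC analyze one at a time (clustering, projecting a point, changing the features of a vector) all become changes of name.

Section 2 fixes notation and reviews earlier proofs. Section 3 proves (A), and Section 4 proves (B) and (C). Section 5 compares the arguments. No proof below relies on a cited result.

## 2. Background on Dec-POMDPs

This section recalls the model and the work on which we build.

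### 2.1 Problem Definition and Notation

**Definition 1.** A **Dec-POMDP** $M$ has finite nonempty sets of agents $I$, states $S$, joint actions $A=\times_i A^i$ and joint observations $Z=\times_i Z^i$, an initial state distribution $b_0$, and a horizon $T$. Joint action $a$ in state $s$ earns $r^a(s)$. It leads to state $s'$ and joint observation $z$ with probability $p^{a,z}(s,s')$.

The step-$t$ *private histories* of agent $i$ form the set $\Theta^i_t=(A^i\times Z^i)^t$, and $\Theta_t=\times_i\Theta^i_t$. A map $f$ on $\Theta_t$ is *separable* if it has the form $f(\theta)=(f^i(\theta^i))_{i\in I}$.

**Definition 2.** A step-$t$ **decision rule** is a separable map $d\colon\Theta_t\to A$, and $D_t$ is the set of these rules. A **policy** is a sequence $(d_0,\dots,d_{T-1})$, and its value is its expected total reward. A **complete information state** is a prefix $\iota_t=(b_0,d_0,\dots,d_{t-1})$. Its optimal value is the largest expected reward from step $t$ onward, over all choices of $d_t,\dots,d_{T-1}$.

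We write $\triangle_t$ for the set of all distributions on $S\times\Theta_t$. A step-$t$ *vector* is a real function $\alpha$ on $S\times\Theta_t$, and $\langle\xi,\alpha\rangle=\sum_{s,\theta}\xi(s,\theta)\alpha(s,\theta)$. Inequalities between vectors are entrywise.

### 2.2 Earlier Proofs

#### 2.2.1 Reduction and Convexity

Planning over distributions, with decision rules as actions, goes back to Witsenhausen (1973). Oliehoek (2013) established a closely related sufficient statistic. Nayyar, Mahajan, and Teneketzis (2013) and Oliehoek and Amato (2014) reduce decentralized problems to POMDPs, where the theorem of Smallwood and Sondik (1973) supplies convexity.

Cunha, Castellini, Peralez, and Dibangoye (2023) give a simpler convexity proof than DABC, within a framework of best-response games. The most direct argument we know is the one used by Peralez, Delage, Castellini, Cunha, and Dibangoye (2024) for a sequential-move model. After proving sufficiency, they show that each fixed policy has a linear value function and take a maximum.

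#### 2.2.2 Compression and Search

Lossless clustering is due to Oliehoek, Whiteson, and Spaan (2009) and Oliehoek, Spaan, Amato, and Whiteson (2013), who show that equivalent histories have the same best responses. Koops, Junges, and Jansen (2024) extend it to sliding windows. MacDermed and Isbell (2013) let agents compress their own information, possibly with loss. The sawtooth bound (see Hauskrecht, 2000) and the argument that each trial finishes a search node (Smith & Simmons, 2004) come from POMDPs. For FB-HSVI itself, we know of no proof other than that of DABC.

#### 2.2.3 Ingredients We Reuse

Policy trees and their values are standard (Hansen, Bernstein, & Zilberstein, 2004), and so are one-shot teams (Radner, 1962). Maps from histories to trees appear in Szer and Charpillet (2006), in Oliehoek et al. (2013), and in Example 5 and Equation (29) of DABC. That discarding information cannot help is the easy half of Blackwell's (1953) comparison theorem; Lehrer, Rosenberg, and Shmaya (2010) treat teams. We also reuse the best-response and node-finishing ideas above. Our contribution is to start from the one-shot formula and derive all of (A)–(C) from it.

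## 3. Solving Dec-POMDPs as One-Shot Team Problems

Section 3.1 defines the occupancy-state MDP, and Section 3.2 defines the one-shot problem. Section 3.3 shows that they have the same value.

### 3.1 Occupancy-State MDPs

**Definition 3.** The **occupancy state** $\xi_t\in\triangle_t$ of $\iota_t$ is the distribution of $(s_t,\theta_t)$ under $\iota_t$. The **occupancy-state MDP** starts at $\xi_0=b_0$. Its actions are decision rules, and its rewards and deterministic transitions are

$$
R(\xi,d)=\sum_{s,\theta}\xi(s,\theta)\,r^{d(\theta)}(s),\qquad
P(\xi,d)\big(s',(\theta,a,z)\big)=\mathbf 1_{\{a=d(\theta)\}}\sum_s\xi(s,\theta)\,p^{a,z}(s,s').
$$

Its optimal value functions are defined by $V^*_T=0$ and

$$
V^*_t(\xi)=\max_{d\in D_t}\big[R(\xi,d)+V^*_{t+1}(P(\xi,d))\big].\tag{1}
$$

Conditioning on $(s_t,\theta_t)$ shows that $\xi_{t+1}=P(\xi_t,d_t)$, and that the expected reward at step $t$ is $R(\xi_t,d_t)$. So occupancy states are Markov, and every policy has the same value in this MDP as in $M$.

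For $d\in D_t$ and a step-$(t+1)$ vector $\alpha$, define the *backup*

$$
(B_d\alpha)(s,\theta)=r^a(s)+\sum_{s',z}p^{a,z}(s,s')\,\alpha\big(s',(\theta,a,z)\big),\qquad a=d(\theta).
$$

Multiplying by $\xi(s,\theta)$ and summing gives

$$
\langle\xi,B_d\alpha\rangle=R(\xi,d)+\langle P(\xi,d),\alpha\rangle.\tag{2}
$$

### 3.2 Policy Trees and Assignments

**Definition 4.** The only step-$T$ **policy tree** is the empty tree. For $t<T$, a step-$t$ tree of agent $i$ consists of a root action and one step-$(t+1)$ subtree for each $z^i\in Z^i$. Let $q$ be a tuple of trees, one per agent, with roots $a$ and with subtrees $q_z$ after joint observation $z$. Its payoff in state $s$ is

$$
u_t(s,q)=r^a(s)+\sum_{s',z}p^{a,z}(s,s')\,u_{t+1}(s',q_z),\qquad u_T=0.
$$

**Definition 5.** A step-$t$ **assignment** is a separable map $f$ from $\Theta_t$ to tuples of step-$t$ trees. The finite set of these maps is $\mathcal F_t$. The vector of $f$ is $\beta_f(s,\theta)=u_t(s,f(\theta))$.

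For $d\in D_t$ and $f\in\mathcal F_{t+1}$, the *graft* $d*f\in\mathcal F_t$ gives history $h$ of agent $i$ the tree with root $d^i(h)$ and subtrees $f^i(h,d^i(h),z^i)$. For $t<T$, **every step-$t$ assignment is a graft**: read $d$ from its roots and $f$ from its subtrees. The definition of $u_t$ says exactly that

$$
\beta_{d*f}=B_d\beta_f.\tag{3}
$$

**Example 1** (Multi-agent tiger). With $T=2$, a step-1 tree is a single action and $u_1$ is the reward table. Let $d$ be "listen" and let $f$ be "open the door opposite the noise." Then $d*f$ gives each agent the tree that listens and then opens that door.

### 3.3 Sufficiency, Piecewise Linearity and Convexity

**Theorem 1.** *For all $t$ and all $\xi\in\triangle_t$,*

$$
V^*_t(\xi)=\max_{f\in\mathcal F_t}\langle\xi,\beta_f\rangle.\tag{4}
$$

*In particular, $V_t^*$ is piecewise linear and convex. The optimal value of every $\iota_t$ is $V^*_t(\xi_t)$, and a policy whose rules attain the maximum in (1) along its own occupancy states is optimal for $M$.*

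*Proof.* By (2) and (3),

$$
\langle\xi,\beta_{d*f}\rangle=R(\xi,d)+\langle P(\xi,d),\beta_f\rangle.\tag{5}
$$

Maximize over $f$ and $d$. Every assignment is a graft, so the right side of (4) satisfies recursion (1). It also vanishes at $T$, and hence equals $V^*_t$.

Next, iterate (5). For $f=d_t*(\cdots*(d_{T-1}*\emptyset))$ we get $\langle\xi_t,\beta_f\rangle=\sum_{k\ge t}R(\xi_k,d_k)$, the expected reward of continuing $\iota_t$ with these rules. Every $f\in\mathcal F_t$ has this form, so (4) is the optimal value of $\iota_t$. For rules that attain the maximum in (1), the sum telescopes to this value. □

This proves (A). We call $f$ *optimal at $\xi$* if it attains the maximum in (4). A step-0 assignment $f$ is one tree per agent, and executing these trees earns $\langle\xi_0,\beta_f\rangle$.

## 4. Solving Compact Occupancy-State MDPs by Relabeling

This section uses the fact that $u_t$ does not depend on histories. We apply it to compression in Section 4.1 and to the bounds in Section 4.2. Section 4.3 proves convergence.

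A *relabeling* is a separable map $c\colon\Theta_t\to\Theta_t$. Let $c\xi$ be the distribution of $(s,c(\theta))$ when $(s,\theta)\sim\xi$, and let $(\alpha\circ c)(s,\theta)=\alpha(s,c(\theta))$. If $f$ is an assignment, then so is $f\circ c$. Directly from the definitions,

$$
\langle c\xi,\alpha\rangle=\langle\xi,\alpha\circ c\rangle,\qquad \beta_f\circ c=\beta_{f\circ c}.\tag{6}
$$

Hence, by (4), $V_t^*(c\xi)\le V_t^*(\xi)$ for every relabeling.

### 4.1 Lossless Compact Occupancy States

**Definition 6.** Two histories of agent $i$ with positive probability under $\xi$ are **equivalent** if they induce the same conditional distribution of $(s,\theta^{\neg i})$, where $\theta^{\neg i}$ lists the other agents' histories. A **clustering** of $\xi$ is a relabeling $c$ with $c\circ c=c$ that sends every private history of positive probability to an equivalent one. We call $c^i(h)$ the **label** of $h$.

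This covers both methods of DABC. *Local probabilistic equivalence* groups all equivalent histories. *Truncation probabilistic equivalence* groups histories by a suffix, chosen long enough that the positive-probability members of a group are equivalent. Both label a group by a member of positive probability. If there is none, we take any member.

**Theorem 2.** *Let $c$ be a clustering of $\xi\in\triangle_t$. If $f$ is optimal at $\xi$, then so is $f\circ c$. Moreover, $V^*_t(c\xi)=V^*_t(\xi)$.*

*Proof.* Fix an agent $i$. For each of its histories $h$ of positive probability, the tree $f^i(h)$ maximizes

$$
q^i\mapsto \mathbb E_\xi\big[u_t\big(s,(q^i,f^{\neg i}(\theta^{\neg i}))\big)\ \big|\ \theta^i=h\big],
$$

since otherwise changing this one tree would improve $f$. The displayed function is the same for $h$ and $c^i(h)$. So replacing $f^i$ by $f^i\circ c^i$ gives another optimal assignment. Doing this for each agent in turn shows that $f\circ c$ is optimal. By (6),

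$$
V^*_t(\xi)=\langle\xi,\beta_{f\circ c}\rangle=\langle c\xi,\beta_f\rangle\le V^*_t(c\xi)\le V^*_t(\xi).\qquad\square
$$

Fix a clustering $c_\xi$ of every $\xi$. The *compact occupancy-state MDP* replaces $P$ by $\tilde P(\xi,d)=c_\eta\eta$, where $\eta=P(\xi,d)$. Its states are supported on labels, so only the values of $d$ on labels matter. Maximizing over $D_t$ is therefore the same as maximizing over DABC's compact rules.

**Corollary 1.** *(a) Some optimal policy satisfies $d_t=d_t\circ c_{\xi_t}$ at each of its own occupancy states. (b) The compact MDP has optimal value functions $V^*_t$, and each of its optimal policies induces an optimal policy for $M$.*

*Proof.* (a) Going forward in time, let $d_t$ be the roots of an assignment $f\circ c_{\xi_t}$ that is optimal at $\xi_t$. Then $d_t=d_t\circ c_{\xi_t}$, and by (5) it attains the maximum in (1).

(b) By Theorem 2, equation (1) remains true with $\tilde P$ in place of $P$. To execute a compact policy, each agent acts on its current label, appends its action and observation, and applies the next clustering. Its label is then a function of its own history. By the conditioning used in Section 3.1, the state and labels are distributed as the compact occupancy state at every step. So the policy has the same value in $M$ as in the compact MDP. □

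This proves (B).

### 4.2 Compact Bounds

We first describe the data of FB-HSVI. A *node* $x$ of depth $t$ is a sequence of $t$ decision rules. It carries a compact state $\xi_x$, a clustering $c_x$ and a past reward $g_x$. At the root $x_0$, these are $\xi_0$, the identity and $0$. At a child $xd$, they are

$$
\xi_{xd}=\tilde P(\xi_x,d),\qquad c_{xd}=c_{P(\xi_x,d)},\qquad g_{xd}=g_x+R(\xi_x,d).
$$

Since $c_x\circ c_x=c_x$, we have $c_x\xi_x=\xi_x$.

Let $m_t=(T-t)\min_{s,a}r^a(s)$. Let $v_t$ be the optimal value of the underlying fully observable MDP, given by $v_T=0$ and

$$
v_t(s)=\max_a\Big[r^a(s)+\sum_{s',z}p^{a,z}(s,s')\,v_{t+1}(s')\Big].
$$

We regard $m_t$ and $v_t$ as vectors that ignore $\theta$. Comparison with the recursion for $u_t$ gives $m_t\le\beta_f\le v_t$ for every $f\in\mathcal F_t$.

**Definition 7.** The algorithm stores sets $\Psi_t$ of point-value pairs, initially empty, and sets $\Lambda_t$ of vectors, initially $\{m_t\}$. The **bounds** at a node $x$ of depth $t$ are

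$$
L(x)=\max_{\alpha\in\Lambda_t}\langle\xi_x,\alpha\rangle,
$$

$$
U(x)=\langle\xi_x,v_t\rangle-\max\Big(\{0\}\cup\big\{\lambda(c_x\xi,\xi_x)\,(\langle\xi,v_t\rangle-w):(\xi,w)\in\Psi_t\big\}\Big),
$$

where $\lambda(\eta,\zeta)$ is the largest number $\lambda$ with $\lambda\eta\le\zeta$. There are two **updates** at $x$.

- The *upper update* adds $(\xi_x,w)$ to $\Psi_t$, where $w=\max_d[R(\xi_x,d)+U(xd)]$.
- The *lower update* chooses $d\in D_t$ and $\alpha\in\Lambda_{t+1}$ to maximize $R(\xi_x,d)+\langle\xi_{xd},\alpha\rangle$. It adds to $\Lambda_t$ the vector
$$
\alpha'=\big(B_d(\alpha\circ c_{xd})\big)\circ c_x.
$$
Entries $\alpha'(s,\theta)$ with $\xi_x(s,c_x(\theta))=0$ may be replaced by the default value $m_t$.

These are Equations (38)–(44) of DABC. Their projection $F$ of a point onto the features of $x$ is $\xi\mapsto c_x\xi$. We represent their vector $\tilde\beta$ on the labels of a clustering $c$ by $\tilde\beta\circ c$, so that their projection $G$ is just evaluation at the new labels. Their initial corner points supply the term $\langle\xi_x,v_t\rangle$.

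Since $c_x\xi_x=\xi_x$ and $\lambda(\xi_x,\xi_x)=1$, equations (2) and (6) show that, just after the respective update,

$$
U(x)\le\max_d\,[R(\xi_x,d)+U(xd)],\qquad L(x)\ge\max_d\,[R(\xi_x,d)+L(xd)].\tag{7}
$$

As usual in point-based methods, each vector remembers the plan that produced it, which we call its *witness*. The witness of $m_t$ is any assignment. If $\alpha$ has witness $f$, then $\alpha'$ has witness $f'=(d*(f\circ c_{xd}))\circ c_x$. By the *policy induced by the lower bound* we mean the witness of a vector attaining $L(x_0)$.

**Theorem 3.** *After any sequence of updates, every $(\xi,w)\in\Psi_t$ satisfies $w\ge V^*_t(\xi)$, and every stored vector $\alpha$ with witness $f$ satisfies $\alpha\le\beta_f$. Consequently, $L(x)\le V^*_t(\xi_x)\le U(x)$ at every node $x$ of depth $t$.*

*Proof.* We first derive the consequence from the two invariants. The lower bound is immediate from (4). For the upper bound, let $f$ be optimal at $\xi_x$, let $(\xi,w)\in\Psi_t$, and put $\lambda=\lambda(c_x\xi,\xi_x)\ge0$. Since $v_t-\beta_f\ge0$, the difference $\langle\xi_x,v_t\rangle-V^*_t(\xi_x)$ is nonnegative, and it equals

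$$
\langle\xi_x,v_t-\beta_f\rangle\ \ge\ \lambda\langle c_x\xi,v_t-\beta_f\rangle\ =\ \lambda\langle\xi,v_t-\beta_{f\circ c_x}\rangle\ \ge\ \lambda(\langle\xi,v_t\rangle-w).
$$

Thus $V_t^*(\xi_x)\le U(x)$.

The invariants hold initially. An upper update preserves them, because $w\ge\max_d[R(\xi_x,d)+V^*_{t+1}(\xi_{xd})]=V^*_t(\xi_x)$ by Theorem 2. For a lower update, note that backup and relabeling are monotone. So $\alpha\le\beta_f$ implies $\alpha'\le\beta_{f'}$, by (3) and (6). Default entries satisfy $m_t\le\beta_{f'}$ as well. □

The proof never uses that $\xi_x$ is reachable, so the bounds hold on the whole compact occupancy space.

### 4.3 The Algorithm and Its Convergence

Let $K(x)=\max\{L(x),\,L(x_0)-g_x\}$, and call $x$ *finished* if $U(x)\le K(x)$. This single test is the disjunction of DABC's two stopping criteria.

**Algorithm 1:** FB-HSVI (Algorithm 2 of DABC).

```
while the root is not finished do Explore(root)      // one trial

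Explore(x):
    if x is not finished then
        choose d maximizing R(ξ_x, d) + U(xd)
        perform the upper update at x
        Explore(xd)
        perform the lower update at x
```

**Theorem 4.** *At all times, the policy induced by the lower bound is within $U(x_0)-L(x_0)$ of optimal. FB-HSVI stops after at most $\sum_{t<T}\prod_{k<t}|D_k|$ trials, and that policy is then optimal.*

*Proof.* By Theorem 3, the induced policy $f$ satisfies

$$
L(x_0)\le\langle\xi_0,\beta_f\rangle\le V^*_0(\xi_0)\le U(x_0).
$$

This gives the error bound. Since $K(x_0)=L(x_0)$, it also gives optimality once the root is finished.

The stored sets only grow, so $U$ never increases, $K$ never decreases, and finished nodes stay finished. Nodes of depth $T$ are finished, since $U=L=0$ there. Each trial therefore has a last unfinished node $x$, whose chosen child $xd$ is finished. The two updates at $x$ leave $U$ and $L$ unchanged at its children. After these updates,

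$$
U(x)\ \le\ R(\xi_x,d)+U(xd)\ \le\ R(\xi_x,d)+K(xd)\ \le\ K(x).
$$

The first inequality is (7) with the greedy choice of $d$. The last follows from (7) and $g_{xd}=g_x+R(\xi_x,d)$. So every trial finishes a new node of depth less than $T$, and the stated sum counts these nodes. □

This proves (C).

## 5. Discussion

### 5.1 Comparison with Earlier Proofs

Table 1 shows what replaces each step of the original proof.

| Result in DABC | Argument there | Argument here |
|---|---|---|
| Sufficiency and convexity (Theorems 2, 3) | Two inductions over the horizon | Identity (5), maximized and iterated |
| Lossless compression (Theorems 4, 5) | Two more inductions over the horizon | One substitution per agent in a one-shot problem |
| Change of features (Theorem 6) | Two projections, analyzed separately | Identity (6) |
| Valid bounds (Theorems 7, 8) | Two inductions, using Theorem 6 and the validity of sawtooth interpolation | One induction over updates, with the sawtooth inequality proved in one line |
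| Convergence and error bound (Theorems 9, 10) | A contradiction on the search frontier, then a case for each stopping criterion | Two chains of inequalities |

*Table 1: The two proofs, step by step.*

Compared with the later proofs of (A), ours needs no POMDP theory, no best-response games and no lemma on the linearity of policy values. The right side of (4) is a maximum of linear functions by construction, and the optimality equations and sufficiency come from the same identity. For convexity in isolation, with the optimality equations taken for granted, the known argument is already a few lines long, and we claim no real gain. The gain lies in proving (A) as a whole, and above all in (B) and (C), which reuse the same formula.

### 5.2 Why the Lower-Bound Invariant Is Entrywise

In our notation, Theorem 6(b) of DABC asserts, for arbitrary vectors and feature sets, that $\langle\xi,\alpha\rangle\le V^*_t(\xi)$ implies $\langle\xi,\alpha\circ c\rangle\le V^*_t(\xi)$. This can fail.

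Take one agent, one action, two states $s,s'$, two observations, zero rewards and $T=2$. Let $h,h'$ be the two step-1 histories, and let $\xi$ be uniform on $(s,h)$ and $(s',h')$. This state is already compact. Let $c$ send both histories to $h$; it is a clustering of the uniform distribution on $S\times\Theta_1$. Put $\alpha(\cdot,h)=1$ and $\alpha(\cdot,h')=-1$. Then $\langle\xi,\alpha\rangle=0=V^*_1(\xi)$, but $\langle\xi,\alpha\circ c\rangle=1$.

The algorithm is unaffected. Its vectors satisfy the stronger condition $\alpha\le\beta_f$, which relabeling does preserve.

## 6. Conclusion

From any step onward, a Dec-POMDP is a one-shot team problem over policy trees, with payoffs that do not depend on the past. Splitting trees at the root yields the occupancy-state MDP and its piecewise-linear and convex value function. Relabeling histories yields lossless compression and the bounds of FB-HSVI. Finite convergence to an optimal policy follows because each trial finishes a node of a finite tree.
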